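# A Posteriori Error Bounds for Piecewise Polynomial Estimators in Distribution-Free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A universal estimator attains the best rate of convergence without being told what that rate is. We ask whether the data can also reveal the size of its error when the marginal distribution is arbitrary and unknown. For piecewise polynomials of degree $K$ on $N\le m$ cells in $d$ dimensions, we prove that the smallest squared error that $m$ samples can certify has exact order $N^{1-1/(2k)}/m$. Here $k=\binom{K+d}{d}+1$ if $d\ge2$, and $k=\min\{K+2,3\}$ if $d=1$. A known marginal allows $\sqrt N/m$ for every $K$. Higher degrees therefore meet an obstruction that no algorithm can remove. Up to logarithms, we also determine the best error bound as a function of the true error, and the best radius of an honest confidence ball for every pair of approximation classes of adaptive partitioning. For Hölder classes, we show that the classical rates survive an arbitrary marginal exactly when the smoothness is at least $d/4$.

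**Key Words:** Distribution-free regression, a posteriori error bounds, honest confidence balls, adaptive partitioning, leverage

**AMS Subject Classification:** 62G08, 62G15, 62G10, 41A25

## 1 Introduction

An adaptive numerical method is expected to deliver a good approximation together with a computable bound for its error. For the regression problem, Binev, Cohen, Dahmen and DeVore [3], building on [4, 5], studied the first task with piecewise polynomials on adaptive partitions. They found that constants and higher degrees behave differently. If the marginal measure is strongly concentrated, the local fits become steep and truncated least squares loses its guarantees in probability.

In [3, §5.2] they turned to the second task and sketched, for piecewise constants, computable bounds by which a user could decide when to stop refining. Those bounds rest on sums of squared residuals, which also contain the unknown noise level. Here we determine what can be certified about the error itself.

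Let $\rho$ be an unknown probability measure on $X\times[-1,1]$, where $X=[0,1]^d$. Its marginal on $X$ is $\rho_X$ and its regression function is $f_\rho(x)=\mathbb E(y\mid x)$. We observe an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. Errors and distances are measured in $\|\cdot\|:=\|\cdot\|_{L_2(X,\rho_X)}$, and nothing is assumed about $\rho_X$.

Let $\Pi_K$ be the polynomials of total degree at most $K$, and let $\lambda:=\dim\Pi_K$. We write $\mathcal S^K_\Lambda$ for the piecewise polynomials on a partition $\Lambda$, and $\Lambda_j$ for the uniform partition into $2^{jd}$ cubes. All our results are governed by

$$k:=\begin{cases}\lambda+1,& d\ge2,\\ \min\{K+2,3\},& d=1,\end{cases}\qquad \Phi_N(x):=x+\Big(\frac Nm\Big)^{1-1/k}x^{1/k}.\tag{1.1}$$

The main result is contained in Theorems 3.1 and 4.3. On a partition with $N\le m$ cells, the best reliable bound for a true squared error $\varepsilon^2$ has size

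$$\Phi_N\big(\varepsilon^2+\sqrt N/m\big).\tag{1.2}$$

This is sharp up to constants when $\varepsilon^2\le\sqrt N/m$ or $\varepsilon^2\ge N/m$, and up to $\log^2N$ in between. In the plane, for example, even an exact estimator can be certified only to accuracy $N^{3/4}/m$ with constants, $N^{7/8}/m$ with linear pieces, and $N^{13/14}/m$ with quadratic pieces.

In §2 we formulate the requirements on an error bound and recall earlier work. The bound is constructed in §3, and §4 shows that it cannot be improved. In §5 we draw the consequences for universal estimators, and §6 lists some remaining questions. Constants, including those implicit in $\lesssim$, depend only on $d$, $K$, the confidence level and the smoothness indices.

## 2 Criteria and Earlier Results

We consider possibly randomized procedures that return an estimator $f_{\mathbf z}$ and a number $U$. The pair is *honest* on a class of measures if

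$$\mathbb P\{\|f_\rho-f_{\mathbf z}\|^2\le U\}\ge0.9\tag{2.1}$$

for each $\rho$ in the class. Subject to this, $U$ should be small whenever the error is small.

When $\rho_X$ is known, the problem is well understood; see Robins and van der Vaart [14] and, for Gaussian models, Cai and Low [6]. A $U$-statistic built on the $L_2(\rho_X)$-projector onto $\mathcal S_\Lambda^K$ gives $\varepsilon^2+\sqrt N/m$ in place of (1.2). For linear approximation classes of order $s$, this yields honest bounds that follow the estimation rate over the orders $[s,2s]$. Mukherjee and Sen [13] treated an unknown smooth design density. Aronow and Lopatto [1] removed the smoothness assumption but kept upper and lower bounds on the density.

Two precedents concern arbitrary marginals. For $K=0$ the problem is closely related to testing the closeness of two discrete distributions in Hellinger distance, where Diakonikolas and Kane [8] found the exponent $3/4$. The new content of (1.2) is therefore the case $K\ge1$. For a single linear model with unrestricted covariance, Kong and Valiant [11] showed that detecting a signal requires a sample size proportional to the dimension.

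We borrow several devices. Projection matrices with their diagonal removed were used for testing by Guerre and Lavergne [9]. Hiding light cells among heavy ones comes from closeness testing [2, 8]. Matching Poisson moments is a standard route to lower bounds [7, 15].

## 3 A Computable Error Bound

### 3.1 Two Local Indicators

Fix a Borel function $g$ with $|g|\le1$, for instance an estimator computed from other data. Put

$$v_i:=\tfrac12(y_i-g(x_i)),\qquad u:=\tfrac12(f_\rho-g),\qquad \mu:=\tfrac m4\rho_X .$$

Given $\delta\in(0,1)$, draw independent Poisson numbers $n,n'$ with mean $m/4$. If $m<4/\delta$ or $n+n'>m$, report $U=4$. The first case is absorbed by the constants, and otherwise the second has probability at most $2/m\le\delta/2$. We may therefore work with two independent Poisson samples whose inputs have intensity $\mu$.

Let $I$ be a Borel set, and consider the points $x_i$ of the first sample that lie in $I$. Let $H$ be the orthogonal projector onto $\{(p(x_i))_i:p\in\Pi_K\}$, the hat matrix of least squares. Define

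$$T_I:=\sum_{i\ne l}H_{il}v_iv_l,\qquad T_I^*:=\sum_{i\ne l}H_{il}^3v_iv_l .\tag{3.1}$$

Since $H_{il}=\langle b_i,b_l\rangle$ with $b_i\in\mathbb R^\lambda$, both can be computed in time linear in the number of points.

When $d=1$ and $K\ge2$, we define $T_I^*$ differently. Let $x_l'$ be the points of the second sample in $I$, and let

$$\ell(x):=\sup_{p\in\Pi_K,\ p(x)\neq0}\frac{p(x)^2}{p(x)^2+\sum_lp(x_l')^2}.$$

This is the leverage (diagonal hat entry) that $x$ has when added to these points. Sort the $x_i\in I$, breaking ties at random, and put

$$T_I^*:=\sum_i\ell(x_i)v_i\,\ell(x_{i+1})v_{i+1}.\tag{3.2}$$

Now let $\Gamma_1,\dots,\Gamma_J$ be Borel partitions of $X$ with at most $D$ cells each. Let $T$ and $T^*$ be the sums of $T_I$ and $T_I^*$ over all $j$ and all $I\in\Gamma_j$. With $\Delta:=\sqrt{\min\{D,m\}}$, set

$$U:=\frac{C_0}m\Big(T_++J^2\Delta+N^{1-1/k}\big(T_+^*+J\Delta\big)^{1/k}\Big).\tag{3.3}$$

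**Theorem 3.1** *There are constants $C_0,C$ with the following property. For every $\rho$, and every partition $\Lambda$ of $X$ made of at most $N$ cells from $\Gamma_1\cup\dots\cup\Gamma_J$, with probability at least $1-\delta$,*

$$\|f_\rho-g\|^2-C\operatorname{dist}(f_\rho-g,\mathcal S_\Lambda^K)^2\ \le\ U\ \le\ CJ^2\,\Phi_N\big(\|f_\rho-g\|^2+\Delta/m\big).\tag{3.4}$$

The algorithm does not need to know $\Lambda$. The choice $J=1$, $D=N$ gives the upper bound in (1.2). Taking the median over $O(\beta\log m)$ batches gives confidence $1-m^{-\beta}$, with $m$ replaced by the batch size in (3.4).

The proof rests on an analysis of one cell. Let $p$ be a best approximation to $u$ from $\Pi_K$ in $L_2(I,\mu)$, and put

$$e:=u-p,\qquad t=t_I:=\int_Iu^2d\mu,\qquad a=a_I:=\int_Ie^2d\mu .$$

We call $I$ *resolved* if $t>0$ and $a\le c_0t$. A resolved cell is *diffuse* if $\int_I\min\{p^2,t\}\,d\mu\ge t/4$, and *concentrated* otherwise.

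**Proposition 3.2** *If $c_0\le1/100$ is small enough, then for every cell:*

*(a) $0\le\mathbb ET_I\le t$ and $0\le\mathbb ET_I^*\le t$;*

*(b) $\mathbb ET_I^2\lesssim t+t^2+\min\{1,\mu(I)\}$ and $\operatorname{Var}T_I^*\lesssim\min\{1,\mu(I)\}$;*

*(c) $\mathbb ET_I\gtrsim t$ if $I$ is diffuse;*

*(d) $\mathbb ET_I^*\gtrsim t^k$ if $I$ is concentrated.*

The means are nonnegative even when $u$ is far from any polynomial. This is what allows us to sum over all cells without knowing which belong to $\Lambda$. We prove the proposition in the next three subsections, where all integrals in $\mu$ are over $I$.

### 3.2 Positivity of the Hat Kernel

Let $\phi(x)\in\mathbb R^\lambda$ be the vector of monomials. For a positive definite matrix $G$, and with $\phi=\phi(x)$, $\phi'=\phi(x')$, put

$$\kappa_G(x,x'):=\phi^T(G+\phi\phi^T+\phi'\phi'^T)^{-1}\phi'.$$

For any kernel $\kappa$, write $\kappa[u]:=\iint\kappa(x,x')u(x)u(x')\,d\mu\,d\mu$.

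**Lemma 3.3** *The kernels $\kappa_G$ and $\kappa_G^3$ are positive semidefinite. For a nonzero polynomial $p=\theta\cdot\phi$,*

$$\kappa_G[u]\ge\frac1{\theta^TG\theta}\Big(\int\frac{up}{1+\phi^TG^{-1}\phi}\,d\mu\Big)^2 .\tag{3.5}$$

*Further, let $\xi\in\mathbb R^\lambda$, $M:=G+\xi\xi^T$ and $\sigma\ge(\theta^TM\theta)^{1/2}$. Put*

$$R_1(x):=1-\phi^T(M+\phi\phi^T)^{-1}\phi,\qquad R_2(x):=1-\xi^T(M+\phi\phi^T)^{-1}\xi .$$

*Then there is a function $\chi$ with values in $[1/12,1]$ such that*

$$\kappa_G^3[u]\gtrsim\Big(\int uh\,d\mu\Big)^2,\qquad h:=\chi\,(pR_1R_2/\sigma)^3 .\tag{3.6}$$

*Moreover $|h|\le\Theta(|p|/\sigma)$, where $\Theta(z):=z^3(1+z^2)^{-3}$.*

**Proof:** Let $B$ be the Gram matrix of $\phi,\phi'$ in the inner product given by $G^{-1}$. Then $\kappa_G$ is the off-diagonal entry of $B(\mathrm{Id}+B)^{-1}$, so

$$\kappa_G=\frac{B_{12}}{(1+B_{11})(1+B_{22})-B_{12}^2}.$$

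Change coordinates so that $M=\mathrm{Id}$. Then $|\theta|\le\sigma$, $\beta:=1-|\xi|^2>0$ and $G^{-1}=\mathrm{Id}+\xi\xi^T/\beta$. Put

$$\omega:=(1+|\phi|^2)^{-1/2},\qquad\psi:=\omega\phi,\qquad\alpha:=\xi\cdot\psi,\qquad z:=\psi\cdot\psi',$$

where primes refer to $x'$. Substitution gives

$$\kappa_G=\frac{\omega\omega'Z}{E-F},\qquad Z:=\beta z+\alpha\alpha',\quad E:=\beta+\alpha^2+\alpha'^2,\quad F:=\beta z^2+2z\alpha\alpha'.\tag{3.7}$$

The kernels $Z$ and $F$ are positive semidefinite. So is each negative power of $E$, because

$$E^{-n-1}=\frac1{n!}\int_0^\infty\tau^n\exp(-\tau\beta)\exp(-\tau\alpha^2)\exp(-\tau\alpha'^2)\,d\tau .\tag{3.8}$$

We have $|F|\le|z|E$ and $\sup|z|<1$. Hence the expansions

$$\kappa_G=\omega\omega'\sum_{n\ge0}\frac{ZF^n}{E^{n+1}},\qquad \kappa_G^3=(\omega\omega')^3\sum_{n\ge0}\binom{n+2}2\frac{Z^3F^n}{E^{n+3}}$$

converge uniformly. All their terms are positive semidefinite by the Schur product theorem. For $\xi=0$, the first term of $\kappa_G$ is $\omega^2\omega'^2\,\phi\cdot\phi'$, and the Cauchy–Schwarz inequality gives (3.5).

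For (3.6), keep only the terms $n=0$ and $n=3$ of $\kappa_G^3$. In the order of kernels,

$$Z^3\succeq\beta^6z^3,\qquad Z^3F^3\succeq(\alpha\alpha')^6z^3,\qquad z^3\succeq(\omega p/\sigma)^3(\omega'p'/\sigma)^3 .$$

Restrict (3.8) to $\tau\le1$ and use $A^2+B^2\ge(A+B)^2/2$. This gives

$$\kappa_G^3[u]\gtrsim\int_0^1 6\tau^5\Big(\int u\,(\omega^2p/\sigma)^3(\beta^3+\alpha^6)\exp(-\tau\alpha^2)\,d\mu\Big)^2d\tau .$$

Now $R_1=\omega^2$ and $R_2=\beta+\alpha^2\le1$, so that $R_2^3/4\le\beta^3+\alpha^6\le R_2^3$. Jensen's inequality in $\tau$ yields (3.6). The bound on $|h|$ follows from $R_1\le(1+p^2/\sigma^2)^{-1}$. □

### 3.3 Proof of Proposition 3.2 for the Indicators (3.1)

We use Mecke's formula [12, Chapter 4]: for a Poisson process $\mathcal P$ of intensity $\mu$,

$$\mathbb E\sum_{i\ne l}f(x_i,x_l,\text{the other points})=\iint\mathbb Ef(x,x',\mathcal P)\,d\mu\,d\mu,$$

and likewise for single points.

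For the lower bounds, replace $H_{il}$ by $\phi(x_i)^TG^{-1}\phi(x_l)$, where $G:=\eta\,\mathrm{Id}+\sum_i\phi(x_i)\phi(x_i)^T$. The diagonal entries still lie in $[0,1]$ and sum to at most $\lambda$. Our estimates will be uniform for small $\eta>0$, so dominated convergence removes the regularization. Mecke's formula gives

$$\mathbb ET_I=\mathbb E\kappa_G[u]\ge0,\qquad\mathbb ET_I^*=\mathbb E\kappa_G^3[u]\ge0.\tag{3.9}$$

*Parts (a) and (b).* Write $\mathbf v=\mathbf u+\zeta$ with $\mathbf u=(u(x_i))_i$. Given the inputs, both indicators have mean at most $|\mathbf u|^2$, since $H$ is a projector and $\sum_l|H_{il}|^3\le1$. Together with (3.9), this proves (a).

Next, $|T_I^*|\le\sum_{i,l}H_{il}^2\le\lambda$, and

$$-\lambda\le|H\mathbf v|^2-\lambda\le T_I\le2|\mathbf u|^2+2|H\zeta|^2.\tag{3.10}$$

The $\zeta_i$ are conditionally independent, centered and bounded. Thus $|H\zeta|^2$ has conditional mean at most $\lambda$ and bounded conditional second moment. Also $\mathbb E|\mathbf u|^4\le t+t^2$, and both indicators vanish on an empty cell. This proves (b).

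In the remaining parts $I$ is resolved, so $0.81\,t\le\int p^2d\mu\le1.21\,t$.

*Part (c).* Put $w(x):=\mathbb E(1+\phi^TG^{-1}\phi)^{-1}\in[0,1]$. By (3.5) and Cauchy–Schwarz,

$$\mathbb ET_I\ge\frac1{2t}\Big(\int upw\,d\mu\Big)^2 .$$

The function $\Psi(z):=\mathbb E(\mathrm{Poisson}(z)-\lambda)_+$ is increasing and convex. For $A\subset I$, Mecke's formula gives

$$\int_Aw\,d\mu=\mathbb E\sum_{x_i\in A}(1-H_{ii})\ge\Psi(\mu(A)).$$

By Jensen's inequality and diffuseness,

$$\int p^2w\,d\mu\ge\int_0^t\Psi(\mu\{p^2>\tau\})\,d\tau\ge t\,\Psi(1/4).$$

Since $|\int epw\,d\mu|\le1.1\sqrt{c_0}\,t$, part (c) follows for small $c_0$.

*Part (d).* Where $|p|>2$ we have $|p|\le2|e|$. As $I$ is concentrated, the set $\{t<p^2\le4\}$ therefore contributes at least $t/2$ to $\int p^2d\mu$. For the indices $j\ge0$ with $4\cdot4^{-j}>t$, put

$$\sigma_j:=2^{-j},\qquad A_j:=\{x\in I:\sigma_j<|p|\le2\sigma_j\},\qquad n_j:=\mu(A_j).$$

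Discard the levels with $n_j=0$. Then

$$n_j\le5,\qquad\sum_j\sigma_j^2n_j\ge t/8.\tag{3.11}$$

Fix $j$. With probability at least $1/2$, the sample points outside $A_j$ satisfy $\sum p(x_i)^2\le10\sigma_j^2$. Fix such a configuration, and add $\lambda+1$ independent points with law $\mu|_{A_j}/n_j$, numbered $1,\dots,\lambda+1$. For small $\eta$, the regularized Gram matrix $G'$ of all these points satisfies

$$\theta^TG'\theta\le C_1^2\sigma_j^2,\qquad C_1^2:=15+4\lambda .$$

Each added point thus has $H_{ii}\ge p(x_i)^2/\theta^TG'\theta\ge C_1^{-2}$. On the other hand, the $\lambda+1$ numbers $R_i:=1-H_{ii}$ sum to at least one. Consequently

$$\sum_{i\ne l}R_iR_l=\sum_iR_i\Big(\sum_lR_l-R_i\Big)\ge C_1^{-2}.$$

By exchangeability, $\mathbb E(R_1R_2)\ge2c_1$ with $c_1=c_1(\lambda)>0$. So, with probability at least $c_1$ over $x_3,\dots,x_{\lambda+1}$, there is an $x_2\in A_j$ for which the mean of $R_1R_2$ over $x_1$ is at least $c_1$.

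On this event apply (3.6) with $\xi=\phi(x_2)$, $\sigma=C_1\sigma_j$, and $G$ formed from all the points except $x_1,x_2$. Since $ph\ge0$ everywhere, Jensen's inequality on $A_j$ gives $\int ph\,d\mu\ge2c_2\sigma_jn_j$, where $c_2=c_2(\lambda)>0$. Hence

$$\int uh\,d\mu\ge2c_2\sigma_jn_j-L_j,\qquad L_j:=\int|e|\,\Theta\Big(\frac{|p|}{C_1\sigma_j}\Big)d\mu .$$

The actual sample has exactly $\lambda-1$ points in $A_j$ with probability $\gtrsim n_j^{\lambda-1}$. All other configurations contribute nonnegatively to (3.9). Therefore

$$\mathbb ET_I^*\gtrsim n_j^{\lambda-1}(\sigma_jn_j)^2\qquad\text{whenever }L_j\le c_2\sigma_jn_j.\tag{3.12}$$

It remains to choose $j$. The decay of $\Theta$ at zero and at infinity gives

$$\sum_j\sigma_jL_j\lesssim\int|e||p|\,d\mu\lesssim\sqrt{c_0}\,t .$$

For small $c_0$, the levels that violate the condition in (3.12) contribute at most $t/16$ to the sum in (3.11). Since $\sum_j\sigma_j\le2$, one of the other levels has $n_j\ge\sigma_jn_j\ge t/32$. Then (3.12) gives $\mathbb ET_I^*\gtrsim t^{\lambda+1}$. □

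### 3.4 The Univariate Case

We now prove the assertions on $T_I^*$ for the indicator (3.2). Represent the first sample as $x_i=Q(\tau_i)$, where $Q$ is the quantile function of $\mu|_I$ and the $\tau_i$ form a unit rate Poisson process on $[0,\mu(I)]$. Put $V:=(u\ell)\circ Q$, extended by zero. Mecke's formula gives

$$\mathbb E(T_I^*\mid\ell)=\frac12\iint V(\tau)V(\tau')\exp(-|\tau-\tau'|)\,d\tau\,d\tau'.$$

This kernel inverts $1-d^2/d\tau^2$. Hence, for every nonzero $h\in H^1(\mathbb R)$,

$$\frac{(\int Vh)^2}{\int(h^2+h'^2)}\le\mathbb E(T_I^*\mid\ell)\le\int V^2\le\min\{t,Y\},\qquad Y:=\int\ell\,d\mu .\tag{3.13}$$

This proves (a).

For (b) we use the Poisson Poincaré inequality [12, Chapter 18]. It bounds the variance by the expected integral of the squared change caused by adding a point. Adding a point at $\tau$ changes $T_I^*$ by at most $2\ell(Q(\tau))+\ell(Q(\tau_+))$, where $\tau_+$ is the next point to the right, if there is one. It follows that $\operatorname{Var}(T_I^*\mid\ell)\le10Y$.

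Let $H'$ be the hat matrix of the second sample. Then $\mathbb EY=\mathbb E\operatorname{tr}H'\le\lambda\min\{1,\mu(I)\}$. Deleting point $l$ increases the leverage of point $i$ by some $\delta_{il}\ge0$. Since the rank cannot increase, $\sum_{i\ne l}\delta_{il}\le H'_{ll}$. All leverages are at most one, so

$$\mathbb EY^2=\mathbb E\sum_{i\ne l}(H'_{ii}+\delta_{il})(H'_{ll}+\delta_{li})\le(\lambda^2+2\lambda)\min\{1,\mu(I)\}.$$

Together with (3.13), this proves (b).

For (d), split each $A_j$ into at most $2K$ pieces, each the trace on $I$ of an interval where $p$ has constant sign. For small $c_0$, the pieces $A\subset A_j$ with $\int_Ae^2d\mu>\sigma_j^2\mu(A)/24^2$ contribute at most $t/16$ to the sum in (3.11). Some other piece $A$, of mass $n\le5$, therefore has $\sigma_jn\gtrsim t$.

On $A$, Jensen's inequality gives $\mathbb E\ell\ge p^2/(p^2+1.21t)\ge1/6$. Up to a null set, $Q^{-1}(A)$ is an interval of length $n$. Let $h$ be the tent function of height one on it. Then

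$$\Big|\mathbb E\int Vh\Big|\ge\frac{\sigma_jn}{12}-\frac{\sigma_jn}{24},\qquad\int(h^2+h'^2)\lesssim\frac1n.$$

By (3.13), $\mathbb ET_I^*\gtrsim n(\sigma_jn)^2\gtrsim t^3$. □

### 3.5 Proof of Theorem 3.1

Put $S:=\int_Xu^2d\mu$ and $A:=\sum_{I\in\Lambda}a_I$. Call a cell *large* if $t_I>t_0$, where $t_0\ge1$ will be chosen below. Each $\Gamma_j$ has at most $S/t_0$ large cells. By (b), the sum of the $T_I$ over its other cells has standard deviation $\lesssim t_0\Delta$.

On large cells we have $T_I\ge-\lambda$. On the large cells of $\Lambda$, (3.10) and $|H\mathbf u|^2\ge|\mathbf u|^2-|\mathbf e|^2$, with $\mathbf e=(e(x_i))_i$, give the better bound

$$T_I\ge\tfrac12|\mathbf u|^2-\tfrac12|\mathbf e|^2-|H\zeta|^2-\lambda .$$

The sum of $|\mathbf u|^2$ over these cells has mean $\sum t_I$ and standard deviation at most $\sqrt S\le S/t_0+t_0$.

Let $\Lambda'$ consist of the cells of $\Lambda$ that are large or diffuse, and let $\Lambda''$ consist of the concentrated ones. Proposition 3.2 and Markov's inequality now show that, with probability at least $1-\delta/4$,

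$$\sum_{I\in\Lambda'}t_I\le C_2\Big(T_++Jt_0\Delta+\frac{JS}{t_0}+A\Big),\qquad\sum_{I\in\Lambda''}t_I^k\le C_2(T_+^*+J\Delta).$$

Here $C_2\ge1$ does not depend on $t_0$. The unresolved cells contribute at most $A/c_0$ to $S$, and Hölder's inequality gives

$$\sum_{I\in\Lambda''}t_I\le N^{1-1/k}\Big(\sum_{I\in\Lambda''}t_I^k\Big)^{1/k}.$$

Choose $t_0=2C_2J$, add the three contributions and absorb $S/2$. This gives the left inequality in (3.4).

By (a), (b) and (3.10) we also have $\mathbb ET_+\lesssim JS+J^2\Delta$ and $\mathbb ET_+^*\lesssim J(S+\Delta)$. Markov's inequality gives the right inequality with probability at least $1-\delta/4$. □

## 4 An Obstruction for Every Algorithm

### 4.1 Polynomials That Fewer Than $k$ Points Cannot Detect

We place the marginal in a thin layer around a random algebraic hypersurface. The logarithm of the thickness is spread uniformly over a long interval, in the spirit of the almost invariant priors of Hunt and Stein.

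Given a random pair $(\nu,p)$ consisting of a probability measure and a polynomial, draw the $x_i$ independently from $\nu$, and draw labels $y_i=\pm1$ with means $p(x_i)$. Let $P_j$ be the unconditional law of the first $j$ observations. Let $Q_j$ be their law when the labels are replaced by independent fair signs.

**Lemma 4.1** *For every $\eta>0$ there is a random pair $(\nu,p)$, with $\nu$ carried by $(0,1)^d$ and $p\in\Pi_K$, such that $|p|\le1$ $\nu$-a.e., $\int p^2d\nu=1/3$, the pair $(\nu,-p)$ has the same law as $(\nu,p)$, and*

$$\mathrm{TV}(P_j,Q_j)\le\eta\qquad\text{for all }j<k.$$

**Proof:** For $K=0$, take $p=\pm3^{-1/2}$ with a fair sign and any fixed $\nu$. For $d=1$ and $K\ge1$ it suffices to treat $K=1$. We may thus assume $K\ge1$ and $k=\lambda+1$, and consider only $j=\lambda$.

*The construction.* Write $x=(\bar x,x^{(d)})$. Let $W$ be the span of the monomials in $\Pi_K$ other than $x^{(d)}$. Let $\mathcal Q\subset W$ be an open ball around the constant $1/2$, so small that $|q-1/2|<1/4$ and $|\partial_dq|<1/2$ on $X$ for all $q\in\mathcal Q$. For $|b|\le1/4$, the equation $x^{(d)}-q(x)=b$ has a unique solution $x^{(d)}=\zeta(\bar x,q,b)\in(0,1)$, which is analytic in its arguments.

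Take $q$ uniform in $\mathcal Q$. Take $h=\pm\exp(-L\tau)$, with a fair sign, $\tau$ uniform in $[1,2]$, and $L\ge2$. Put

$$p:=(x^{(d)}-q)/h .$$

Let $\nu$ be the law of $(\bar x,\zeta(\bar x,q,hw))$, where $(\bar x,w)$ is uniform on $[0,1]^{d-1}\times[-1,1]$. Then $p(x)=w$, which gives all the assertions except the last.

*The conditional law of the values.* Let $\Omega$ be the range of $(q,h)$. The joint density of $q$, $h$ and $\mathbf x=(x_1,\dots,x_\lambda)$ is proportional to

$$\chi_\Omega(q,h)\,|h|^{-\lambda-1}\prod_{i=1}^\lambda(1-\partial_dq(x_i))\,\chi_{\{|p(x_i)|\le1\}}.$$

The factor $|h|^{-\lambda-1}$ is exactly the Jacobian of the map from $(q,h)$ to the coefficients $(-q/h,1/h)$ of $p$. The points $x_i$ are almost surely unisolvent for $\Pi_K$. Given $\mathbf x$, the vector $\mathbf w=(p(x_i))_i$ therefore has a density on $[-1,1]^\lambda$ proportional to

$$\mathcal D_{\mathbf x}(\mathbf w):=\chi_\Omega(q,h)\prod_i(1-\partial_dq(x_i)),$$

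where $(q,h)$ are the parameters of the polynomial interpolating $\mathbf w$.

Let $\mathbf w'$ be uniform on $[-1,1]^\lambda$ and independent of everything else. The parameters $(q',h')$ of its interpolant solve

$$\frac{q'-q}h(x_i)+\frac{h'}h\,w_i'=w_i,\qquad i=1,\dots,\lambda.\tag{4.1}$$

Keep $q$, $\tau$, the sign and all $\bar x_i,w_i,w_i'$ fixed, and let $L\to\infty$. Then $x_i\to x_i^0:=(\bar x_i,\zeta(\bar x_i,q,0))$.

*Evaluation at the $x_i^0$ is almost surely injective on $W$.* This is clear for $d=1$, where $W$ consists of constants. Let $d\ge2$. For $0<i<K$, the products of elements of $\Pi_i$ and $\Pi_{K-i}$ form a cone of dimension at most $\dim\Pi_i+\dim\Pi_{K-i}-1<\lambda$. Hence $x^{(d)}-q$ is almost surely irreducible of degree $K$.

The common zeros of coprime polynomials have dimension at most $d-2$. An element of $W$ that vanishes on the graph of $\zeta(\cdot,q,0)$ is thus a scalar multiple of $x^{(d)}-q$. It contains no monomial $x^{(d)}$, so it is zero. By analyticity, a nonzero element of $W$ vanishes only on a null subset of the graph. Each new point therefore almost surely reduces the kernel of the evaluation map, until the kernel is trivial.

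*Conclusion.* The image of $W$ under evaluation is a hyperplane, which almost surely contains neither $\mathbf w$ nor $\mathbf w'$. By (4.1), $(q'-q)/h$ converges, and $h'/h$ converges to a nonzero limit. Hence $q'\to q$, and $(q',h')\in\Omega$ for large $L$. It follows that $\mathcal D_{\mathbf x}(\mathbf w')/\mathcal D_{\mathbf x}(\mathbf w)\to1$ almost surely.

The total variation distance between the laws of $(\mathbf x,\mathbf w,\mathbf w')$ and $(\mathbf x,\mathbf w',\mathbf w)$ equals

$$\mathbb E\big(1-\mathcal D_{\mathbf x}(\mathbf w')/\mathcal D_{\mathbf x}(\mathbf w)\big)_+,$$

which tends to zero. Labels drawn with means $w_i'$ are fair signs independent of $\mathbf x$. So $\mathrm{TV}(P_\lambda,Q_\lambda)\to0$. □

### 4.2 Lower Bounds

**Proposition 4.2** *There are constants $c,C>0$ such that the following holds for all large $m$ and $N$. Let $\Gamma$ be a partition into $D+1$ dyadic cubes with $D\ge4N$. Let $0<t\le1$ satisfy $Nt\le m$. Suppose that $(f_{\mathbf z},U)$ is honest on the class of all $\rho$ for which*

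$$f_\rho\in\mathcal S_\Gamma^K\text{ is nonzero on at most }CN\text{ cells},\qquad\|f_\rho\|^2\le CNt/m.\tag{4.2}$$

*Then $\mathbb P\{U\ge cNt/m\}\ge1/2$ for some $\rho$, which can be chosen as follows.*

*(i) If $Nt^k\le c\sqrt{\min\{D,m\}}$, one can take $f_\rho=0$.*

*(ii) If $t\le cL^{-2}$, where $L:=\lceil\log N\rceil$, one can take $f_\rho\in\mathcal S_\Gamma^K$ nonzero on at most $CNt^kL^{2k}$ cells, with $\|f_\rho\|^2\le CNt^kL^{2k}/m$.*

**Proof:** Two measures $\alpha,\beta$ on $(0,1]$ of combined mass at most one define a random $\rho$ as follows. One cube is reserved and receives a uniform measure of mass $2m$. Independently, each other cube $I$ becomes a *signal* cell of mass $n$ with probability $\alpha(dn)$, a *noise* cell of mass $n$ with probability $\beta(dn)$, and is empty otherwise. It receives the measure $n\nu_I$, where $(\nu_I,p_I)$ is an independent rescaled copy of the pair in Lemma 4.1.

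Let $\mu$ be the sum of these measures and $\rho_X:=\mu/\mu(X)$. The labels are signs, with mean $p_I$ on signal cells and mean zero elsewhere.

Suppose that we observe a Poisson process of intensity $\mu(X)\rho$. Except with probability $2/m$ it has at least $m$ points, and $m$ of them chosen at random form an independent sample from $\rho$. We run the procedure on these, and put $U=0$ if there are too few.

Averaged over $\rho$, the data in different cells are independent. On configurations of $j\ge1$ points, the law of one cell is

$$\alpha_jP_j+\beta_jQ_j,\qquad\alpha_j:=\int\frac{e^{-n}n^j}{j!}\,d\alpha(n),$$

with $\beta_j$ defined likewise. Put $\pi:=N/D$. In each case we construct an alternative and a null model whose data laws are within $0.1$ in total variation.

*Case (i).* Put $b:=\min\{D,m\}/(2D)$. The alternative is $(\alpha,\beta)=(\pi\delta_t,b\delta_1)$, and the null is $(0,\pi\delta_t+b\delta_1)$. Replacing $P_j$ by $Q_j$ for $j<k$ costs at most $D\eta$ in total variation. After this replacement, since $dP_j/dQ_j\le2^j$, the $\chi^2$ divergence for one cell is at most

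$$\sum_{j\ge k}\frac{(\pi t^j/j!)^2\,4^j}{be^{-1}/j!}\lesssim\frac{\pi^2t^{2k}}b.\tag{4.3}$$

Multiplied by $D$, this is $\lesssim N^2t^{2k}/\min\{D,m\}\le c^2$. The two product laws are therefore close when $c$ and $\eta$ are small.

*Case (ii).* By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $L$ satisfies

$$|q(t)|\le\Big(\frac{L+1}{L-1}\Big)^L\max_{[L^{-2},1]}|q|\le9\max_{[L^{-2},1]}|q|.$$

By the Hahn–Banach theorem, evaluation at $t$ is represented on these polynomials by a signed measure $\sigma'$ on $[L^{-2},1]$ of norm at most $9$. Put $d\sigma:=e^{n-t}(t/n)^kd\sigma'$. Then

$$\int e^{-n}n^jd\sigma=e^{-t}t^j\quad(k\le j\le k+L),\qquad\|\sigma\|\le9e(tL^2)^k\le1,\qquad\int n\,d|\sigma|\lesssim t.$$

The alternative is $\alpha=\pi(\delta_t+\sigma_-)$, $\beta=\pi\sigma_+$. The null interchanges $\alpha$ and $\beta$.

The laws of one cell differ by $\sum_j(\alpha_j-\beta_j)(P_j-Q_j)$. The terms with $j<k$ are small by Lemma 4.1, and those with $k\le j\le k+L$ vanish. The total variation over all cells is thus at most $Dk\eta+4N/L!\le0.1$. By Markov's inequality, with probability $0.95$ the null has $\lesssim Nt^kL^{2k}$ signal cells. Each has $\rho_X$-mass at most $1/(2m)$, so the null then has the properties stated in (ii).

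*The error under either alternative.* By Markov's inequality, with probability $0.95$ both (4.2) and $\mu(X)\lesssim m$ hold. The number of signal cells of mass $t$ that receive no point is binomial with mean at least $N/e$. It exceeds $N/4$ with probability $0.99$.

On these unobserved cells, the signs of the $p_I$ are independent and fair given everything else. For each such cell, one of the two signs gives $\int_I(f_{\mathbf z}-f_\rho)^2d\mu\ge t/3$. With probability $0.99$ this happens on at least $N/10$ cells, and then $\|f_\rho-f_{\mathbf z}\|^2\ge cNt/m$.

Honesty now forces $U\ge cNt/m$ with probability at least $0.8$ under the alternative, hence at least $0.7$ under the null. Some realization of the null therefore has all the required properties. □

**Theorem 4.3** *Let $\Lambda$ be a partition into $N$ dyadic cubes, where $N\le m$ is large. Suppose that $\mathbb P\{\|f_\rho\|^2\le U\}\ge0.9$ whenever $f_\rho\in\mathcal S_\Lambda^K$. Then for every $\varepsilon\in[0,1]$ there is a $\rho$ with $f_\rho\in\mathcal S_\Lambda^K$ and $\|f_\rho\|\le\varepsilon$ such that, with probability at least $1/2$,*

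$$U\gtrsim\Phi_N(\varepsilon^2+\sqrt N/m)\big/\log^2N .$$

*The logarithm can be omitted if $\varepsilon^2\le\sqrt N/m$ or $\varepsilon^2\ge N/m$.*

**Proof:** Apply Proposition 4.2 with $f_{\mathbf z}=0$, $\Gamma=\Lambda$ and $(N-1)/4$ in place of $N$. Let $c'$ be a small constant. If $\varepsilon^2\le\sqrt N/m$, use (i) with $t=c'N^{-1/(2k)}$. If $\sqrt N/m<\varepsilon^2<N/m$, use (ii) with $t=c'L^{-2}(m\varepsilon^2/N)^{1/k}$. If $\varepsilon^2\ge N/m$, take $f_\rho\equiv\varepsilon$. □

## 5 Consequences for Universal Estimators

### 5.1 Adaptive Partitions

Fix $\gamma>0$. Let $\mathcal M^s$ be the set of all $\rho$ such that

$$\min_{\#\Lambda\le n}\operatorname{dist}(f_\rho,\mathcal S_\Lambda^K)\le n^{-s}\quad(n\ge1),\qquad\operatorname{dist}(f_\rho,\mathcal S^K_{\Lambda_j})\le2^{-jd\gamma}\quad(j\ge0),$$

where $\Lambda$ ranges over partitions into dyadic cubes. These are the priors of [3, Corollary 3.3]. On them a single estimator attains the squared error $m^{-2s/(2s+1)}$, up to logarithms, for all $s$. For $0<s<r$, put

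$$\bar r:=\max\{s,\min\{r,\tfrac12\}\},\qquad v:=\frac1{2\bar r+1},\qquad b:=\frac{k-v}{2sk+k-1}.$$

**Theorem 5.1** *Let $0<s<r$ and $0<\gamma\le s/(4s+2)$, and let $m$ be large.*

*(a) Some pair that is honest on $\mathcal M^s$ satisfies $U\lesssim m^{-2sb}(\log m)^3$ with probability at least $0.9$ for every $\rho\in\mathcal M^r$.*

*(b) Every pair that is honest on $\mathcal M^s$ satisfies $U\gtrsim m^{-2sb}(\log m)^{-2s-3}$ with probability at least $1/2$ for some $\rho\in\mathcal M^r$.*

*In all cases $2sb<2r/(2r+1)$.*

Thus no honest bound follows a universal estimator across any two of these classes. For $s\ge1/2$, the a priori rate on $\mathcal M^s$ cannot be improved beyond logarithms. For $s<1/2$ it can be improved by a power of $m$, and that power depends on the degree through $k$.

**Proof:** Put $\tau:=b(2s+1)-1=(1-v(2s+1))/(2sk+k-1)$. Then

$$b-\tau=1-2sb,\qquad b-k\tau=v.\tag{5.1}$$

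If $s\ge1/2$, then $\tau=0$ and $b=1/(2s+1)$. Otherwise $\tau>0$, so that $1-2sb>v\ge1/(2r+1)$. In both cases the last assertion follows.

(a) Let $N:=\lceil m^b\rceil$, and choose $J\lesssim\log m$ with $2^{-2Jd\gamma}\le1/m$. Cutting a partition off at depth $J$ adds at most $1/m$ to its squared approximation error.

From half of the data, compute the truncated least squares estimator $g$ with complexity regularization, over the partitions of depth at most $J$ with at most $N$ cells. By [10, Theorem 12.1] (see also [3, §3.2]),

$$\mathbb E\|f_\rho-g\|^2\lesssim\min_\Lambda\Big\{\operatorname{dist}(f_\rho,\mathcal S_\Lambda^K)^2+\frac{\#\Lambda\,\log m}m\Big\},$$

where the minimum is over the same partitions. We take $f_{\mathbf z}=g$. If $s\ge1/2$, the constant $U=Cm^{-2s/(2s+1)}\log m$ is honest by Markov's inequality.

Let $s<1/2$. Split each cell of $g$ into at most three sets on which $g$ is a polynomial, and call the resulting partition $\Gamma$. For $0\le j\le J$, let $\Gamma_j$ be the common refinement of $\Gamma$ and $\Lambda_j$. The common refinement of $\Gamma$ with the best partition of depth at most $J$ and size at most $N$ has at most $6N$ cells, all taken from the $\Gamma_j$.

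Apply Theorem 3.1 to the other half of the data, with $6N$ in place of $N$ and $\delta=0.05$. Add $C(N^{-2s}+1/m)$ to its bound. The result is honest on $\mathcal M^s$. On $\mathcal M^r$ we have $\|f_\rho-g\|^2+m^{-1/2}\lesssim m^{v-1}\log m$ with probability $0.95$. Now (3.4) and (5.1) give (a).

(b) Apply Proposition 4.2 with $N=m^b$ and $t=m^{-\tau}(\log m)^{-2s-3}$. Let $\Gamma$ be the coarsest uniform partition with $D\ge4\max\{N,m\}$, so that $D\lesssim m^{3/2}$.

A function satisfying (4.2) is a piecewise polynomial on a dyadic partition with $n\lesssim N\log m$ cells. By (5.1), for large $m$ its squared norm is at most $n^{-2s}$. It is also at most $m^{-4\gamma}\le(D+1)^{-2\gamma}$. So (4.2) implies $\rho\in\mathcal M^s$.

If $r\ge1/2$, then $v\le1/2$ and case (i) applies. If $r<1/2$, case (ii) provides a piecewise polynomial on at most $m^v$ dyadic cells with squared norm at most $m^{v-1}=m^{-2rv}\le m^{-4\gamma}$. The corresponding $\rho$ belongs to $\mathcal M^r$. In both cases $Nt/m$ is the claimed lower bound. □

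### 5.2 Uniform Partitions

Let $\mathcal U^s$ be the set of all $\rho$ with $\operatorname{dist}(f_\rho,\mathcal S^K_{\Lambda_j})\le2^{-jds}$ for every $j$. For known $\rho_X$, the statistic recalled in §2 certifies squared errors down to $m^{-4s/(4s+1)}$, so nothing is lost on $\mathcal U^r$ for $r\le2s$. Neither fact survives an unknown marginal.

**Corollary 5.2** *Consider pairs that are honest on $\mathcal U^s$, and let $m$ be large.*

*(a) If $s\ge1/(4k)$, the smallest size of $U$ that can be guaranteed with probability $0.9$ whenever $f_\rho=0$ has exact order $m^{-2s/(2s+1-1/(2k))}$.*

*(b) If $s<r<(k-1)/2$, there is a $\kappa>0$ such that every such pair has $U\ge m^{\kappa-2r/(2r+1)}$ with probability at least $1/2$ for some $\rho\in\mathcal U^r$.*

**Proof:** For (a), use a uniform partition with $N\sim m^{1/(2s+1-1/(2k))}$ cells. The upper bound follows from Theorem 3.1 with $g=0$, after adding $CN^{-2s}$. The lower bound follows from Proposition 4.2(i) with $t=c'N^{-1/(2k)}$ and $c'$ small.

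For (b), take $\tau>0$ and $b:=(1+k\tau)/(2r+1)$. Apply Proposition 4.2(ii) on a uniform partition, with $D=4N\sim m^b$ and $t=m^{-\tau}(\log m)^{-3}$. For small $\tau$ we have $b-\tau-1<-2sb$, so (4.2) implies $\rho\in\mathcal U^s$. The resulting $\rho$ lies in $\mathcal U^r$ because $b-k\tau-1=-2rb$. Finally $b-\tau>1/(2r+1)$, because $k>2r+1$. □

### 5.3 Hölder Classes

The obstruction of §4 uses steep polynomials on cells of small mass. Classical smoothness excludes these. Let $\mathcal H^s$ be the set of all $\rho$, still with arbitrary marginal, for which $f_\rho$ has a version in the unit ball of $C^{sd}(X)$.

**Theorem 5.3** *If $s\ge1/4$, then for every Borel function $g$ with $|g|\le1$ there is a statistic $Q$ such that, for all $\rho\in\mathcal H^s$,*

$$\mathbb E\big|Q-\|f_\rho-g\|^2\big|\lesssim\|f_\rho-g\|\,m^{-1/2}+m^{-4s/(4s+1)}.\tag{5.2}$$

*If $s<1/4$ and $m$ is large, every pair that is honest on $\mathcal H^s$ has $U\gtrsim m^{-3s/(2s+1)}$ with probability at least $1/2$ for some $\rho$ with $f_\rho=0$.*

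In the first case, $U=2Q+Cm^{-4s/(4s+1)}$ is honest and has size $\lesssim\|f_\rho-g\|^2+m^{-4s/(4s+1)}$. This gives the range $[s,2s]$ in $L_2(\rho_X)$ without the density bounds of [1]. In the second case the lower bound exceeds $m^{-4s/(4s+1)}$ by a power of $m$, so the threshold $1/4$ is sharp.

**Proof:** Take $K\ge sd$ and $N_j:=2^{jd}$, and choose $J$ with $N_J\sim m^{2/(4s+1)}$. Let $V_j$ consist of the functions that lie in $\Pi_K+\mathbb Rg$ on each cell of $\Lambda_j$.

Start with the $m\times m$ matrix $\Omega_J:=\mathrm{Id}$. For $j=J,\dots,0$, let $H^j$ be the orthogonal projector onto $\{\Omega_j^{1/2}(f(x_i))_i:f\in V_j\}$. Put $R^j:=\mathrm{Id}-H^j$ and $\Omega_{j-1}:=\Omega_j\operatorname{diag}H^j$. By telescoping,

$$A:=\sum_{j=0}^J\Omega_j^{1/2}(H^j-\operatorname{diag}H^j)\Omega_j^{1/2}=\mathrm{Id}-\Omega_{-1}-\sum_{j=0}^J\Omega_j^{1/2}R^j\Omega_j^{1/2}.\tag{5.3}$$

With $\mathbf v,\mathbf u$ as in §3, now for the full sample, set $Q:=4\,\mathbf v^TA\mathbf v/m$.

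For $j<J$ we have $\operatorname{tr}\Omega_j\le\operatorname{tr}H^{j+1}\lesssim N_j$. Also, $V_j$ approximates $u$ uniformly within $CN_j^{-s}$. Since $s\ge1/4$,

$$0\le|\mathbf u|^2-\mathbf u^TA\mathbf u\lesssim1+\sum_{j<J}N_j^{1-2s}+mN_J^{-2s}\lesssim\sqrt{N_J}.$$

The first form in (5.3) shows that $A$ has zero diagonal and Frobenius norm $\lesssim\sqrt{N_J}$.

The matrix $R^j$ is block diagonal, and each block has at most $2(\lambda+1)$ diagonal entries below $1/2$. Split a vector according to these indices. Using Cauchy–Schwarz on the first part and $R^j\preceq\mathrm{Id}$ on the second gives $R^j\preceq4(\lambda+1)\operatorname{diag}R^j$. Since $\sum_j\Omega_j\operatorname{diag}R^j\preceq\mathrm{Id}$, the second form in (5.3) shows that $A$ has bounded operator norm.

Given the inputs, $\mathbf v^TA\mathbf v$ therefore has mean $\mathbf u^TA\mathbf u$ and variance $\lesssim|\mathbf u|^2+N_J$. Finally, $|\mathbf u|^2$ has mean $m\|u\|^2$ and variance at most $m\|u\|^2$. This proves (5.2).

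For $s<1/4$, repeat the proof of Proposition 4.2(i) on a uniform partition with $D=4N\sim m^{3/(4s+2)}$ and $t=m/N$. Let $\nu_I$ be the point mass at the center of $I$, and let $p_I=\pm a$ with $a=c'N^{-s}$. Disjoint smooth bumps extend these values to a function in the Hölder ball.

Now $P_1=Q_1$ and $|dP_j/dQ_j-1|\le2^ja^2$. Computing as in (4.3), the required condition becomes $Nt^2a^2\le c\sqrt m$, which holds for small $c'$. The conclusion becomes $U\gtrsim a^2Nt/m\sim m^{-3s/(2s+1)}$. □

## 6 Further Questions

We have not determined the powers of the logarithm in the middle range of Theorem 4.3 or in Theorem 5.1. For the classes $\mathcal U^s$, Corollary 5.2 does not give the optimal exponent for every pair $(s,r)$.

It is also open whether the constant in front of the distance in (3.4) can be lowered to one without changing $k$. That would give a certificate for the excess risk of $g$ over $g+\mathcal S_\Lambda^K$, valid for every $\rho$.
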